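\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Emax}{\mathcal{E}^{\mathrm{max}}}
\newcommand{\Eav}{\mathcal{E}^{\mathrm{av}}}

\title{From Lyapunov Kernels to Control Energy:\\ The Exact Exponential Cost of Steering a Network with Few Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

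\begin{abstract}
Steering a linear network of $d$ nodes through $m\ll d$ inputs is expensive. Simulations by Yan et al.\ (2015) suggest that the worst-case energy is exponential in $d/m$. Lower bounds of this order are known, but the available upper bounds for random inputs have order $d^{O(d/m)}$, and the exact exponent was known only for a single input. In this paper, we prove the exponential law and identify its constant. For a stable symmetric drift whose spectrum converges regularly to $\mu$, and for every $m=o(d)$, the energy is $\exp((2U^\star+o(1))d/m)$, where $U^\star$ is the maximum of the Green potential of $\mu$. Random inputs attain this exponent and no choice of inputs improves it. The volume of the reachable set is governed by the corresponding kernel norm of $\mu$, and we find the limit shape of the whole spectrum of the Gramian. The exponent also holds for non-normal drifts with polynomially conditioned eigenvectors when $m=o(d/\log d)$. For Gaussian networks driven at $m$ nodes it has a closed form, the same for directed and undirected networks. It extends to sparse signed networks in which a small fixed fraction of the nodes is driven.
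\end{abstract}

\section{Introduction}

A generic linear network can be controlled through one input, but the energy required may be far beyond reach \cite{sun,pzb,lindmark}. The practical question is how this energy decreases as inputs are added. Yan et al.\ \cite{yan} reported, largely on numerical evidence, that an undirected network with $d$ nodes and $m$ driver nodes has a worst-case energy exponential in $d/m$. This leaves three questions. Is such an energy achievable when $m$ grows with $d$? What is the constant in the exponent? Can a careful placement of the inputs lower it?

We answer these questions by studying an operator that also appears in the error analysis of Gaussian samplers by Hurault, Terris, Moreau and Peyr\'e \cite{hurault}. They write a stationary covariance as an inverse Lyapunov operator, which acts in the eigenbasis of the drift as an entrywise product with a Cauchy-type kernel. They then average over the random part of the model, and obtain a kernel norm of the spectrum. Control energy is determined by the same operator, applied to a matrix of rank $m$. The eigenvalues of interest are now exponentially small, so we average the pivots of the matrix instead of its entries. Our contributions are the following.

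\noindent\textit{Non-Asymptotic Bounds on the Energy:}
In Section~\ref{sec:bounds}, Theorem~\ref{thm:lower} gives a lower bound for every drift and every input matrix, and Theorem~\ref{thm:upper} gives an upper bound for random inputs. Both involve the same logarithmic kernel, summed over the spectrum and divided by $m$.

\noindent\textit{Exact Exponents:}
In Section~\ref{sec:exponents}, Theorem~\ref{thm:main} shows that the two bounds match. For symmetric drifts this holds in the whole range $m=o(d)$. Theorem~\ref{thm:shape} describes the rest of the spectrum of the Gramian. At exponential order, random inputs are optimal for the worst-case energy, the average energy and the reachable volume simultaneously.

\noindent\textit{Random Networks with Driver Nodes:}
Corollaries~\ref{cor:gauss} and~\ref{cor:sparse} treat inputs that each act on one node, for Gaussian and for sparse networks, with an explicit constant.

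\paragraph{Related Work}

\noindent\textit{Lower Bounds on the Energy.}
Pasqualetti, Zampieri and Bullo \cite{pzb} proved lower bounds exponential in $d/m$, and Olshevsky \cite{olshevsky} related such bounds to logarithmic capacity. Bounds of the same order follow from the eigenvalue decay of solutions of low-rank Lyapunov equations \cite{penzl,bt}. These rates are computed from a set containing the eigenvalues, or some of them, and they are not sharp in general. The exact rate depends on how the eigenvalues are distributed.

\noindent\textit{A Single Input.}
For $m=1$ the Gramian is a scaled Cauchy matrix, whose inverse and Cholesky factors are explicit \cite{asz}. This yields energy exponents in terms of the limiting spectrum; see Baggio and Zampieri \cite{baggio}. The constrained energy problem in Theorem~\ref{thm:shape} goes back to Rakhmanov \cite{rakhmanov}, and Beckermann and Gryson \cite{bg} used it for the discrete Zolotarev problem associated with Lyapunov equations. We claim no novelty for $m=1$. For $m\geq2$ the explicit product formulas are no longer available.

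\noindent\textit{Upper Bounds for Several Inputs.}
The constructive strategy of \cite{pzb} drives all boundary nodes of a partition of the network, so it needs small cuts. For random inputs, the closest results concern the least singular value of block Krylov matrices \cite{pv,nie,cemmr}. For a symmetric drift with polynomial eigenvalue gaps, they give an energy of at most $d^{O(d/m)}$. We remove the factor $\log d$ from this exponent and find the constant. In particular, for the undirected networks of Section~\ref{sec:networks}, the energy stays bounded as $d\to\infty$ when a fixed fraction of the nodes is driven.

\noindent\textit{Random Lyapunov Equations.}
When every node is driven, the Gramian is the stationary covariance of a network with full-rank noise. Its spectrum has been studied for reversible dynamics in \cite{fmb}, and for non-normal dynamics in \cite{zv,feng}, with an emphasis on the large eigenvalues near instability. We study the small eigenvalues created by a shortage of inputs.

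\section{Background}\label{sec:background}

\paragraph{Control energy}
Consider $\dot y=-Ay+Bu$, where $A\in\RR^{d\times d}$, $B\in\RR^{d\times m}$ and $1\le m\le d$. We assume that $A$ is \emph{stable}, meaning that its eigenvalues $a_1,\dots,a_d$ have positive real parts. The Gramian
\begin{equation}\label{eq:lyap}
\Sigma(B)\eqdef\int_0^\infty e^{-tA}BB^\top e^{-tA^\top}dt
\qquad\text{solves}\qquad A\Sigma+\Sigma A^\top=BB^\top .
\end{equation}
The infimum of the energy $\int\norm{u}^2dt$ needed to go from $0$ to $x$, with no time limit, is $x^\top\Sigma^{-1}x$. Its maximum and its average over unit vectors are
\[
\Emax(B)\eqdef\norm{\Sigma(B)^{-1}},\qquad \Eav(B)\eqdef\tfrac1d\Tr\Sigma(B)^{-1}.
\]
Both are $+\infty$ if $\Sigma(B)$ is singular. The set reachable with unit energy has volume proportional to $(\det\Sigma)^{1/2}$. For matrices, $\norm{\cdot}$ is the operator norm.

We call $B$ \emph{admissible} if $\norm B\le1$. One example is $B_m=[e_1,\dots,e_m]$, which drives $m$ nodes. Another is the uniformly random isometry $Q=G(G^\top G)^{-1/2}$, where $G\in\RR^{d\times m}$ has independent standard Gaussian entries.

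\paragraph{The Lyapunov operator in the eigenbasis}
Suppose that the $a_i$ are distinct, and write $A=V\operatorname{Diag}(a_i)V^{-1}$. We choose unit columns $v_i$ for $V$, real for real eigenvalues and conjugate for conjugate ones. Let $b_i\in\CC^{1\times m}$ be the rows of $V^{-1}B$. As in \cite{hurault}, equation~\eqref{eq:lyap} is solved entry by entry:
\begin{equation}\label{eq:S}
\Sigma(B)=VSV^*,\qquad S_{ij}=\frac{b_ib_j^*}{a_i+\bar a_j}.
\end{equation}
We measure the conditioning of this decomposition by $\chi(A)\eqdef\norm{V^{-1}}/\varrho$. Here $\varrho$ is the minimum of $|\im a_i|/|a_i|$ over the non-real eigenvalues, and $\varrho=1$ if there are none. A symmetric $A$ has $\chi(A)=1$.

\paragraph{The kernel}
All our exponents are expressed through the Green kernel of the right half-plane,
\[
k(a,b)\eqdef\log\frac{|a+\bar b|}{|a-b|}\in(0,\infty].
\]
For a positive measure $\nu$, its potential and its kernel norm are given by
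\[
U_\nu(z)\eqdef\int k(z,b)\,d\nu(b),\qquad \norm{\nu}_k^2\eqdef\iint k(a,b)\,d\nu(a)\,d\nu(b).
\]
The discrete counterpart of the maximal potential is $h(A)\eqdef\max_i\sum_{j\ne i}k(a_i,a_j)$.

The asymptotic results concern sequences $A=A_d$ with the following properties.

\begin{ass}\label{ass}
The norms $\norm{A}$ are bounded and the eigenvalues lie in a fixed compact subset of $\{\re z>0\}$. The measures $\mu_d\eqdef\frac1d\sum_i\delta_{a_i}$ converge weakly to $\mu$, with $U^\star\eqdef\sup_{\re z>0}U_\mu(z)<\infty$. Finally, the eigenvalues are distinct and
\begin{equation}\label{eq:ui}
\lim_{\eta\to0}\ \limsup_{d\to\infty}\ \max_i\frac1d\sum_{j\neq i}\log\Big(1+\frac{\eta^2}{|a_i-a_j|^2}\Big)=0 .
\end{equation}
\end{ass}

Some condition on clusters is necessary, since an eigenspace of dimension $m+1$ makes the energy infinite. Appendix~\ref{app:gauss} shows that~\eqref{eq:ui} holds if all gaps are at least $d^{-C}$ and every disc of radius $r$ has $\mu_d$-mass at most $C(r+d^{-c})$, for some constants $c,C>0$.

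\paragraph{Goal of the paper.}
We determine $\log\Emax$, $\log\Eav$ and $\log\det\Sigma$ to first order as $d/m\to\infty$, both for random inputs and for the best admissible inputs.

\section{Bounding the Cost of $m$ Inputs}\label{sec:bounds}

Both bounds of this section come from an $m\times m$ matrix whose entries depend on $B$ in a complicated way, but whose determinant has a modulus that depends only on the spectrum of $A$. Taking the $m$-th root of this determinant produces the ratio $d/m$.

\paragraph{Arbitrary inputs}
The lower bound needs neither symmetry nor randomness.

\begin{thm}[Energy of arbitrary inputs, proof in Appendix~\ref{app:lower}]\label{thm:lower}
Let $A$ be stable and $B$ admissible. If $\re z>0$ and $z$ is not an eigenvalue of $A$, then
\[
\Emax(B)\ \ge\ \Eav(B)\ \ge\ \frac{m}{2d\,\norm A\,\norm{(A-z)^{-1}}^2}\Big(e^{\frac dmU_{\mu_d}(z)}-1\Big)^2 .
\]
\end{thm}

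\paragraph{Random inputs}
For the upper bound, we run Gaussian elimination on~\eqref{eq:S}. Write $S_I$ for the principal submatrix indexed by $I$, with $\det S_\emptyset=1$. For $i\notin I$, the corresponding pivot is $\pi(i\mid I)\eqdef\det S_{I\cup\{i\}}/\det S_I$. Part (i) below is the classical generalized Schur algorithm \cite{ks}, which also underlies Hammarling's method \cite{hammarling}. Part (ii) is the averaging step.

\begin{lem}[Pivots of the Gramian, proof in Appendix~\ref{app:pivot}]\label{lem:pivot}
Let $A$ be stable with distinct eigenvalues.
\begin{enumerate}
\item[(i)] If all $b_i$ are nonzero, then $S\succ0$. For $I=\{j_1,\dots,j_r\}$, listed in any order, and $i\notin I$,
\[
\pi(i\mid I)=\frac{\norm{b_i\Theta_1\cdots\Theta_r}^2}{2\re a_i}.
\]
The $m\times m$ matrix $\Theta_s$ depends on $B$ only through $b_{j_1},\dots,b_{j_s}$. Its singular values are $1,\dots,1$ and $e^{-k(a_i,a_{j_s})}$.
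\item[(ii)] If $A$ is symmetric, $B=G$ and $0<q\le m/4$, then
\[
\EE\big[\pi(i\mid I)^{-q}\,\big|\,(b_j)_{j\in I}\big]\le\Big(\frac{18\norm A}{m}\exp\Big(\frac2m\sum_{j\in I}k(a_i,a_j)\Big)\Big)^q .
\]
\end{enumerate}
\end{lem}

\begin{thm}[Energy of random inputs, proof in Appendix~\ref{app:upper}]\label{thm:upper}
Let $A$ be stable with distinct eigenvalues, and let $0<\delta<1$.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta-e^{-d/2}$,
\[
\Emax(Q)\le 72\,\norm A\,\chi(A)^2\,\frac{d^4}{\delta^2}\ e^{2h(A)/m}.
\]
\item[(ii)] If $A$ is symmetric and $p$ is an integer with $1\le p\le m-4$, then with probability at least $1-\delta-e^{-p/32}-e^{-d/2}$,
\[
\Emax(Q)\le 10^7\,\norm A\,\frac{d^3}{\delta\,p^2(m-p)}\ e^{2h(A)/(m-p)}.
\]
\end{enumerate}
\end{thm}

The factor $d^4$ in (i) matters once $d/m$ is of order $\log d$ or less. In (ii), we set aside $p$ inputs and use them to cover the few directions that the other inputs reach poorly. If $p$ is a small multiple of $m$, the prefactor is then polynomial in $d/m$ alone.

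\section{Exact Exponents of the Gramian}\label{sec:exponents}

\subsection{Worst-case and average energy}

\begin{thm}[Exact energy exponent, proof in Appendix~\ref{app:main}]\label{thm:main}
Under Assumption~\ref{ass}, suppose that either
\begin{enumerate}
\item[(a)] $A$ is symmetric and $m=o(d)$, or
\item[(b)] $\chi(A)\le d^{O(1)}$ and $m=o(d/\log d)$.
\end{enumerate}
Then, for both $\mathcal E=\Emax$ and $\mathcal E=\Eav$,
\[
\frac md\log\mathcal E(Q)\to2U^\star\ \text{ in probability},
\qquad\text{and}\qquad
\frac md\log\inf_{\norm B\le1}\mathcal E(B)\to2U^\star .
\]
\end{thm}

For comparison, if the spectrum of a symmetric drift lies in an interval, the Zolotarev bound of \cite{bt} gives the lower exponent $2\min_\nu\norm\nu_k^2$, where $\nu$ ranges over probability measures on that interval. We have $\min_\nu\norm\nu_k^2\le\norm\mu_k^2\le U^\star$, and the first inequality is strict unless $\mu$ is the equilibrium measure.

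Theorem~\ref{thm:main} also gives the number of inputs needed to meet an energy budget.

\begin{cor}[Inputs needed for a given budget, proof in Appendix~\ref{app:main}]\label{cor:budget}
Under Assumption~\ref{ass}, let $A$ be symmetric and let $E_d\to\infty$ with $\log E_d=o(d)$. The least $m$ for which some admissible $B$ satisfies $\Emax(B)\le E_d$ is
\[
(2U^\star+o(1))\,\frac{d}{\log E_d}.
\]
\end{cor}

\subsection{Reachable volume and the full spectrum}

Let $\lambda_1(B)\ge\dots\ge\lambda_d(B)$ be the eigenvalues of $\Sigma(B)$. For $t\in[0,1]$, define
\[
J(t)\eqdef\min\big\{\norm\nu_k^2:\ 0\le\nu\le\mu,\ \nu(\RR)=t\big\}.
\]

\begin{thm}[Limit shape of the spectrum, proof in Appendix~\ref{app:shape}]\label{thm:shape}
Under Assumption~\ref{ass}, let $A$ be symmetric and $m=o(d)$. For every $t\in[0,1]$,
\[
\frac m{d^2}\sum_{j\le td}\log\lambda_j(Q)\to-J(t)\ \text{ in probability},
\qquad
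\sup_{\norm B\le1}\frac m{d^2}\sum_{j\le td}\log\lambda_j(B)\to-J(t).
\]
The function $J$ is convex. At every $t\in(0,1)$ where it is differentiable, $\frac md\log\lambda_{\lfloor td\rfloor}(Q)\to-J'(t)$ in probability.
\end{thm}

The case $t=1$ expresses the reachable volume as a kernel norm of the spectrum:
\[
\log\det\Sigma(Q)=-\frac{d^2}{m}\big(\norm\mu_k^2+o(1)\big).
\]

\begin{remark}[Positive stepsize]
The system $y_{n+1}=(\id-\gamma A)y_n+\sqrt\gamma Bu_n$ has Gramian $(L_A^\gamma)^{-1}[BB^\top]$, where $L^\gamma_A[X]=AX+XA^\top-\gamma AXA^\top$ is the operator used in \cite{hurault}. Let $A$ be symmetric with $\gamma\sup_d\norm A<2$. Put $D=\id-\gamma A/2$ and $\tilde A=AD^{-1}$. Then $L_A^\gamma[X]=L^0_{\tilde A}[DXD]$, the matrices $D^{\pm1}$ are bounded, and $\tilde A$ inherits Assumption~\ref{ass}. Hence Theorems~\ref{thm:main}(a) and~\ref{thm:shape} hold in discrete time with the kernel $\log\frac{a+b-\gamma ab}{|a-b|}$.
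\end{remark}

\subsection{Random networks with driver nodes}\label{sec:networks}

We now take $A=\id+\varepsilon W$, where $W$ is a random coupling matrix whose off-diagonal entries have variance $1/d$, and we drive $m$ nodes. Set
\[
c(\varepsilon)\eqdef2\log\frac{1+\sqrt{1+\varepsilon^2}}{\varepsilon}+\frac{2}{1+\sqrt{1+\varepsilon^2}} .
\]

\begin{cor}[Gaussian networks, proof in Appendix~\ref{app:gauss}]\label{cor:gauss}
Suppose that either
\begin{enumerate}
\item[(a)] $W$ is drawn from the Gaussian orthogonal ensemble (GOE), $0<\varepsilon<1/2$ and $m=o(d)$, or
\item[(b)] $W$ has independent $\mathcal N(0,1/d)$ entries, $0<\varepsilon<1$ and $m=o(d/\log d)$.
\end{enumerate}
Then $\frac md\log\Emax(B_m)\to c(\varepsilon)$ in probability. The same limit holds for the best admissible $B$ chosen after seeing $W$.
\end{cor}

Thus directed and undirected networks with the same coupling variance have the same exponent, although their limiting spectra are a disc and an interval.

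\begin{cor}[Sparse networks, proof in Appendix~\ref{app:sparse}]\label{cor:sparse}
Let $0<\varepsilon<1/2$. Let $W$ be either a GOE matrix, or a symmetric matrix with zero diagonal whose entries above the diagonal are independent and centered, have variance $1/d$, and are uniformly bounded by $o((\log d)^{-2})$. For every $\theta>0$ there is $\alpha_0>0$ such that, for each fixed $\alpha\in(0,\alpha_0)$,
\[
\PP\Big(e^{(c(\varepsilon)-\theta)/\alpha}\le\Emax(B_{\lfloor\alpha d\rfloor})\le e^{(c(\varepsilon)+\theta)/\alpha}\Big)\to1\qquad\text{as }d\to\infty.
\]
\end{cor}

This covers Erd\H os--R\'enyi graphs with independent random signs and mean degree much larger than $(\log d)^4$. The degree must grow: an Erd\H os--R\'enyi graph of bounded mean degree has undriven isolated nodes with high probability, and its energy is infinite.

\section*{Conclusion}

For a symmetric drift with a regular spectrum, the cost of control with $m=o(d)$ inputs is exponential in $d/m$. The constant is twice the maximal Green potential of the spectrum, and optimizing the inputs changes only lower-order terms of the exponent. Two cases are not settled here. One is non-normal drifts with $d/m=O(\log d)$. The other is driver nodes in networks outside Corollaries~\ref{cor:gauss} and~\ref{cor:sparse}, including the scale-free networks simulated in \cite{yan}. Theorem~\ref{thm:lower} applies to both, but we have no matching upper bound.

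\appendix

\section{Non-asymptotic bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume that $\Sigma=\Sigma(B)$ is invertible. Put
\[
C\eqdef B^\top\Sigma^{-1},\qquad \Theta\eqdef\id_m-C(A-z)^{-1}B .
\]
This is a value of the classical all-pass function associated with $(A,B)$ \cite{glover}. By~\eqref{eq:lyap}, $A-BC=-\Sigma A^\top\Sigma^{-1}$. The spectrum of $A$ is closed under conjugation, so Sylvester's determinant identity gives
\[
|\det\Theta|=\frac{|\det(A-BC-z)|}{|\det(A-z)|}=\prod_j\frac{|z+\bar a_j|}{|z-a_j|}=e^{dU_{\mu_d}(z)} .
\]
The arithmetic--geometric mean inequality gives $\norm\Theta_F\ge\sqrt m\,|\det\Theta|^{1/m}$. Hence
\[
\sqrt m\,\big(e^{\frac dmU_{\mu_d}(z)}-1\big)\le\norm{\Theta-\id_m}_F\le\norm C_F\,\norm{(A-z)^{-1}},
\]
and the left-hand side is positive. Using~\eqref{eq:lyap} again,
\[
\norm C_F^2=\Tr(\Sigma^{-1}BB^\top\Sigma^{-1})=2\Tr(A\Sigma^{-1})\le2d\,\norm A\,\Eav(B).
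\]
The last two displays prove the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:pivot}}\label{app:pivot}

\paragraph{Part (i)}
We eliminate one index $j$. Define
\[
P\eqdef\frac{b_j^*b_j}{\norm{b_j}^2},\qquad \beta_i\eqdef\frac{a_i-a_j}{a_i+\bar a_j},\qquad b_i'\eqdef b_i(\id-P+\beta_iP)\quad(i\ne j).
\]
Since $P$ is an orthogonal projection of rank one, $b_i'(b_l')^*=b_ib_l^*-(1-\beta_i\bar\beta_l)\,b_iPb_l^*$. Direct expansion gives
\[
1-\beta_i\bar\beta_l=\frac{(a_i+\bar a_l)(a_j+\bar a_j)}{(a_i+\bar a_j)(a_j+\bar a_l)},
\qquad\text{so}\qquad
\frac{b_i'(b_l')^*}{a_i+\bar a_l}=S_{il}-\frac{S_{ij}S_{jl}}{S_{jj}} .
\]
Thus the Schur complement has the form~\eqref{eq:S}, with rows $b_i'$. The matrix $\id-P+\beta_iP$ has singular values $1,\dots,1$ and $|\beta_i|=e^{-k(a_i,a_j)}>0$. The new rows are therefore nonzero, and we can iterate. Every pivot is positive, so $S\succ0$. Eliminating $j_1,\dots,j_r$ in this order gives the formula. The projection used at step $s$ is built from the updated row $j_s$, which depends only on $b_{j_1},\dots,b_{j_s}$ and the eigenvalues.

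\paragraph{Part (ii)}
Here $V$ is orthogonal, so the $b_i$ are independent standard Gaussian rows. Condition on $(b_j)_{j\in I}$, and let $s_1,\dots,s_m$ be the singular values of the real matrix $\Theta=\Theta_1\cdots\Theta_r$. In a basis of left singular vectors, $b_i$ has independent standard Gaussian coordinates $\xi_l$, and
\[
\norm{b_i\Theta}^2=\sum_{l=1}^ms_l^2\xi_l^2\ \ge\ m\,|\det\Theta|^{2/m}\prod_{l=1}^m|\xi_l|^{2/m}.
\]
By (i), $|\det\Theta|=\exp(-\sum_{j\in I}k(a_i,a_j))$. Since $4q/m\le1$, Jensen's inequality gives
\[
\EE\prod_l|\xi_l|^{-2q/m}\le\big(\EE|\xi_1|^{-1/2}\big)^{4q}=\big(2^{-1/4}\pi^{-1/2}\Gamma(1/4)\big)^{4q}\le9^q .
\]
Together with $2a_i\le2\norm A$, this proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the following standard bounds \cite{ds}. For an $n\times r$ standard Gaussian matrix with $r\le n$, each of the events $s_{\max}>\sqrt n+\sqrt r+t$ and $s_{\min}<\sqrt n-\sqrt r-t$ has probability at most $e^{-t^2/2}$. Since $QQ^\top\succeq GG^\top/\norm G^2$, with probability at least $1-e^{-d/2}$ we have
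\begin{equation}\label{eq:QG}
\norm G\le3\sqrt d\qquad\text{and}\qquad\Sigma(Q)\succeq\frac{\Sigma(G)}{9d}.
\end{equation}
It remains to bound $\norm{\Sigma(G)^{-1}}$.

\paragraph{Part (i)}
Let $l_j$ be the rows of $V^{-1}$, so that $b_j=l_jG$. These rows are almost surely nonzero. Fix $i$, and let $i'$ be the index of $\bar a_i$, with $i'=i$ if $a_i$ is real. The number $1/(S^{-1})_{ii}$ is the pivot of $i$ after all other indices have been eliminated. We apply Lemma~\ref{lem:pivot}(i), eliminating $i'$ last if $i'\ne i$. The corresponding factor has least singular value $|\im a_i|/|a_i|\ge\varrho$. Therefore
\[
\frac1{(S^{-1})_{ii}}\ge\frac{\varrho^2\norm{b_i\Theta}^2}{2\norm A},\qquad
\norm\Theta\ge|\det\Theta|^{1/m}\ge e^{-h(A)/m},
\]
where $\Theta$ depends only on the rows $b_j$ with $j\notin\{i,i'\}$. If $y\in\CC^m$ is a top unit left singular vector of $\Theta$, then $\norm{b_i\Theta}\ge\norm\Theta\,|b_iy|$.

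We next isolate a part of $b_i$ that is independent of $\Theta$. We have $l_iv_i=1$ and $\norm{\re v_i}+\norm{\im v_i}\le\sqrt2$. Normalizing one of $\re v_i$ and $\im v_i$ thus gives a real unit vector $w$ with $|l_iw|\ge1/\sqrt2$. It satisfies $l_jw=0$ for $j\notin\{i,i'\}$. Write $G=w\xi+G'$, where $\xi=w^\top G$ is a standard Gaussian row independent of $G'$. Then $\Theta$ and $y$ are functions of $G'$, and
\[
b_iy=(l_iw)\,\xi y+l_iG'y .
\]
Given $G'$, the real or the imaginary part of $b_iy$ is Gaussian with variance at least $1/4$. Hence $\PP(|b_iy|\le t)\le2t$.

Take $t=\delta/(2d)$ and a union bound over $i$. With probability at least $1-\delta$,
\[
\norm{\Sigma(G)^{-1}}\le\norm{V^{-1}}^2\Tr S^{-1}\le8\norm A\,\chi(A)^2\,d^3\delta^{-2}e^{2h(A)/m}.
\]
Now apply~\eqref{eq:QG}.

\paragraph{Part (ii)}
Split $G=[G_1,G_2]$ into blocks of $m-p$ and $p$ columns. Then $\Sigma(G)=\Sigma_1+\Sigma_2$, with $\Sigma_r=\Sigma(G_r)$. Put $a=\norm A$. Lemma~\ref{lem:pivot}(ii) with $q=1$ gives
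\[
\EE\Tr\Sigma_1^{-1}\le M\eqdef\frac{18ad}{m-p}\,e^{2h(A)/(m-p)} .
\]
Let $F$ be the span of the eigenvectors of $\Sigma_1$ with eigenvalue less than $s\eqdef\delta p/(4M)$. With probability at least $1-\delta$ we have $\Tr\Sigma_1^{-1}\le M/\delta$, and then $\dim F\le p/4$.

The matrix $R\eqdef2a(a+A)^{-1}$ has its eigenvalues in $[1,2]$. The Cauchy--Schwarz inequality against the unit function $\sqrt{2a}\,e^{-at}$ gives
\[
x^\top\Sigma_2x=\int_0^\infty\norm{G_2^\top e^{-tA}x}^2dt\ge\frac{\norm{G_2^\top Rx}^2}{2a}.
\]
The subspace $RF$ is independent of $G_2$. So, when $\dim F\le p/4$, with conditional probability at least $1-e^{-p/32}$ we have $\norm{G_2^\top y}\ge\frac{\sqrt p}4\norm y$ for all $y\in RF$.

Assume these events and~\eqref{eq:QG}. Write a unit vector as $x=x'+x''$, with $x'\in F$ and $x''\perp F$, and put $\tau=\frac1{100}\sqrt{p/d}$. If $\norm{x''}\ge\tau$, then $x^\top\Sigma_1x\ge s\tau^2$. Otherwise $\norm{x'}\ge0.99$, and
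\[
\norm{G_2^\top Rx}\ge0.99\,\frac{\sqrt p}4-6\sqrt d\,\tau\ge\frac{\sqrt p}6 .
\]
In that case $x^\top\Sigma_2x\ge p/(72a)\ge s\tau^2$, because $M\ge18a$. Thus $\Sigma(G)\succeq s\tau^2\id$, and
\[
\Emax(Q)\le\frac{9d}{s\tau^2}=\frac{36\cdot10^4\,d^2M}{\delta p^2},
\]
which is at most the stated bound. \qed

\section{Exact exponents}

We use the regularized kernel
\[
k_\eta(a,b)\eqdef\frac12\log\frac{|a+\bar b|^2+\eta^2}{|a-b|^2+\eta^2},\qquad\eta>0 .
\]
It is continuous, it increases to $k$ as $\eta\downarrow0$, and
\begin{equation}\label{eq:keta}
0\le k(a,b)-k_\eta(a,b)\le\tfrac12\log\big(1+\eta^2/|a-b|^2\big).
\end{equation}
On $(0,\infty)$ it is positive semidefinite, since $k_\eta(a,b)=2\int_0^\infty e^{-\eta\omega}\sin(a\omega)\sin(b\omega)\,\frac{d\omega}\omega$.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:budget}}\label{app:main}

Since $\Eav\le\Emax$ and $Q$ is admissible, it is enough to bound $\inf_B\Eav(B)$ from below and $\Emax(Q)$ from above.

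\paragraph{Lower bound}
In case (a), fix a non-real $z$ with $\re z>0$. Then $\norm{(A-z)^{-1}}\le1/|\im z|$ and $U_{\mu_d}(z)\to U_\mu(z)>0$. Since $\frac md\log\frac dm\to0$, Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:liminf}
\liminf_d\frac md\log\inf_{\norm B\le1}\Eav(B)\ge2U_\mu(z).
\end{equation}
The function $U_\mu$ is lower semicontinuous, so its supremum over non-real $z$ is $U^\star$.

In case (b), fix any $z$ with $\re z>0$. The discs of radius $1/d$ around the eigenvalues have total area at most $\pi/d$. There is therefore a point $z_d$ outside these discs with $|z_d-z|\le2/\sqrt d$. It satisfies
\[
\norm{(A-z_d)^{-1}}\le d\,\norm V\norm{V^{-1}}\le d^{O(1)} .
\]
Moreover, $\liminf_dU_{\mu_d}(z_d)\ge\int k_\eta(z,\cdot)\,d\mu$ for every $\eta$, so this lower limit is at least $U_\mu(z)$. Since $\frac md\log d\to0$, we obtain~\eqref{eq:liminf} again.

\paragraph{Upper bound}
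The functions $\int k_\eta(\cdot,b)\,d\mu_d(b)$ converge uniformly on compact sets to a limit bounded by $U^\star$. With~\eqref{eq:ui} and~\eqref{eq:keta}, this gives
\begin{equation}\label{eq:h}
\limsup_d h(A)/d\le U^\star .
\end{equation}
In case (b), and in case (a) along indices with $m\le\sqrt d$, we apply Theorem~\ref{thm:upper}(i) with $\delta=1/d$. The prefactor is $d^{O(1)}=e^{o(d/m)}$, which gives the required bound.

In case (a) along indices with $m>\sqrt d$, fix $\theta\in(0,1/2)$ and apply Theorem~\ref{thm:upper}(ii) with $p=\lceil\theta m\rceil$ and $\delta=m/d$. The prefactor is $O_\theta((d/m)^4)$. So, with probability tending to one,
\[
\frac md\log\Emax(Q)\le\frac{2U^\star}{1-\theta}+o(1).
\]
Since $\theta$ is arbitrary, the theorem follows.

\paragraph{The corollary}
For $\theta\in(0,1)$, let $m_\pm=\lfloor(1\pm\theta)2U^\star d/\log E_d\rfloor$. These integers tend to infinity and are $o(d)$. By the theorem, for large $d$ the budget can be met with $m_+$ inputs and cannot be met with $m_-$. Appending zero columns to $B$ shows that feasibility is monotone in $m$. \qed

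\subsection{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

Let $r=\lfloor td\rfloor$. The matrices $S$ and $\Sigma(B)$ have the same eigenvalues. By interlacing, and because the sum of the principal $r\times r$ minors is the $r$-th elementary symmetric function of the eigenvalues,
\begin{equation}\label{eq:minors}
\max_{|I|=r}\det S_I\le\prod_{j\le r}\lambda_j(B)\le2^d\max_{|I|=r}\det S_I .
\end{equation}
The factor $2^d$ is $e^{o(d^2/m)}$.

\paragraph{Upper bound for every admissible $B$}
Fix $\eta>0$ and $I$, and put
\[
w_i\eqdef\exp\Big(\frac2m\sum_{j\in I}k_\eta(a_i,a_j)\Big),\qquad K_I\eqdef\sum_{i,j\in I}k_\eta(a_i,a_j).
\]
Choose $\phi_i\in\RR^d$ with $\langle\phi_i,\phi_j\rangle=1/(a_i+a_j)$. Then $S$ is the Gram matrix of the vectors $b_i^\top\otimes\phi_i$. With $D=\operatorname{Diag}(w_i)_{i\in I}$,
\[
e^{2K_I/m}\det S_I\le\det(\id+D^{1/2}S_ID^{1/2})=\det\Big(\id+\sum_{i\in I}w_i\,b_i^\top b_i\otimes\phi_i\phi_i^\top\Big).
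\]
The right-hand side does not change when every $b_i$ is replaced by $b_iO$, for a common orthogonal matrix $O$. The Haar average of $O^\top b_i^\top b_iO$ is $\norm{b_i}^2\id_m/m$. Concavity of $\log\det$ therefore gives $e^{2K_I/m}\det S_I\le Z^m$, where
\[
Z\eqdef\det\Big(\id+\sum_{i\in I}\frac{w_i\norm{b_i}^2}m\phi_i\phi_i^\top\Big)
=\sum_{T\subset I}\ \prod_{i\in T}\frac{w_i\norm{b_i}^2}{2ma_i}\ \exp\Big(-\sum_{i\ne j\in T}k(a_i,a_j)\Big).
\]
The second expression is the expansion in principal minors, combined with Cauchy's determinant formula. Sums over $i\neq j$ run over ordered pairs.

Let $M_\eta$ bound $k_\eta(a,a)$ on the compact set containing the spectra. We use $k\ge k_\eta$, and the positive semidefiniteness of $k_\eta$ applied to the vector $\mathbf 1_T-\mathbf 1_I/m$. This gives
\[
\sum_{i\in T}\log w_i-\sum_{i\ne j\in T}k(a_i,a_j)\le\frac{K_I}{m^2}+|T|M_\eta .
\]
Since $\sum_i\norm{b_i}^2=\norm B_F^2\le m$, we obtain
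\[
Z\le e^{K_I/m^2}\prod_{i\in I}\Big(1+\frac{e^{M_\eta}\norm{b_i}^2}{2ma_i}\Big)\le e^{K_I/m^2+C_\eta},
\]
with $C_\eta$ independent of $d,m,I$ and $B$. Thus
\[
\log\det S_I\le-K_I/m+mC_\eta .
\]

Any weak limit point of measures $\frac1d\sum_{i\in I}\delta_{a_i}$ with $|I|=r$ belongs to the compact set $\mathcal M_t=\{0\le\nu\le\mu,\ \nu(\RR)=t\}$. Hence
\[
\liminf_d\min_{|I|=r}\frac{K_I}{d^2}\ge\min_{\nu\in\mathcal M_t}\iint k_\eta\,d\nu\,d\nu .
\]
As $\eta\downarrow0$, these continuous functionals increase to $\norm\nu_k^2$ on a compact set, so their minima increase to $J(t)$. With~\eqref{eq:minors}, this proves
\[
\limsup_d\ \sup_{\norm B\le1}\frac m{d^2}\sum_{j\le r}\log\lambda_j(B)\le-J(t).
\]

\paragraph{Lower bound for random inputs}
Let $\nu\in\mathcal M_t$ attain $J(t)$. There are sets $I=I_d$ of size $r$ with $\frac1d\sum_{i\in I}\delta_{a_i}\to\nu$. Indeed, $\mu$ has no atoms because $U^\star<\infty$, and $\nu\le\mu$. So in each interval $\Delta$ of a fixed finite partition we can select $d\,\nu(\Delta)+o(d)$ eigenvalues. We then refine the partition slowly and adjust $o(d)$ indices. By~\eqref{eq:ui} and~\eqref{eq:keta},
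\[
H\eqdef\sum_{i\ne j\in I}k(a_i,a_j)\le d^2\big(J(t)+o(1)\big).
\]

Take $B=G$ and write $\det S_I$ as a product of successive pivots. Each unordered pair of indices occurs once in the corresponding bounds of Lemma~\ref{lem:pivot}(ii). Successive conditioning with $q=1/4$ gives
\[
\EE(\det S_I)^{-1/4}\le\big((18\norm A/m)^r\,e^{H/m}\big)^{1/4}.
\]
We apply Markov's inequality, \eqref{eq:minors} and~\eqref{eq:QG}. With probability at least $1-e^{-d}-e^{-d/2}$,
\[
\sum_{j\le r}\log\lambda_j(Q)\ge-\frac Hm-4d-r\log\frac{162\norm A\,d}m\ge-\frac{d^2}m\big(J(t)+o(1)\big).
\]
This proves both limits.

\paragraph{Individual eigenvalues}
The sequence $-\log\lambda_j(Q)$ is nondecreasing in $j$, so $J$ is convex. For small $s>0$, the number $-\frac md\log\lambda_{\lfloor td\rfloor}(Q)$ lies between the averages of $-\frac md\log\lambda_j(Q)$ over $(t-s)d<j\le td$ and over $td<j\le(t+s)d$. These averages converge in probability to the left and right difference quotients of $J$. Letting $s\to0$ completes the proof. \qed

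\section{Random networks}

\subsection{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}

\paragraph{Regularity of the spectrum}
We use the following known facts, which hold with probability tending to one for suitable constants $c,C>0$.
\begin{itemize}
\item For the GOE, $\norm W=2+o(1)$ and the empirical spectral distribution is within $d^{-c}$ of the semicircle law on every interval \cite{eyy}. All gaps are at least $d^{-C}$ \cite{ntv}.
\item For independent Gaussian entries, $\norm W\le3$, the spectral radius is at most $1+o(1)$ \cite{geman}, and the empirical spectral distribution is within $d^{-c}$ of the circular law on every disc \cite{gj}. All gaps are at least $d^{-C}$, and the eigenvector condition number is at most $d^C$ \cite{bgks}.
\end{itemize}
A non-real eigenvalue is at distance $2|\im a_i|$ from its conjugate. The second item therefore gives $\chi(A)\le d^{O(1)}$.

In both cases, after enlarging $C$, every disc of radius $r$ has $\mu_d$-mass at most $C(r+d^{-c})$. Integration by parts gives, for every $i$,
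\[
\frac1d\sum_{j\ne i}\log\Big(1+\frac{\eta^2}{|a_i-a_j|^2}\Big)
\le\int_{d^{-C}}^\infty C(r+d^{-c})\frac{2\eta^2\,dr}{r(r^2+\eta^2)}
\le C\pi\eta+Cd^{-c}\log(1+\eta^2d^{2C}).
\]
This proves~\eqref{eq:ui}. The potential $U_\mu$ is bounded, as computed below. Theorem~\ref{thm:main} thus applies to every deterministic sequence of matrices chosen in these events, so its limits hold uniformly over the events.

Finally, the law of $A$ is invariant under orthogonal conjugation. The energy of $(A,B_m)$ therefore has the same law as the energy of $(A,Q)$, with $Q$ independent of $A$.

\paragraph{The constant}
Let $\ell(x)=\int\log|x-y|\,d\rho(y)$, where $\rho$ is the semicircle law or the circular law. Both laws are invariant under $y\mapsto-\bar y$, so
\[
U_\mu(1+\varepsilon x)=\ell(x+2/\varepsilon)-\ell(x).
\]
The function $U_\mu$ is continuous and harmonic off the support of $\mu$. It vanishes on the imaginary axis and at infinity, so its maximum is attained on the support. Put $u=\varepsilon/(1+\sqrt{1+\varepsilon^2})\in(0,1)$, which solves $1/u-u=2/\varepsilon$.

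For the semicircle law, $\ell(x)=x^2/4-1/2$ on $[-2,2]$. For $0<v<1$, we have $\ell(v+1/v)=v^2/2-\log v$ and $\ell'(v+1/v)=v$. The function $\ell(x+2/\varepsilon)-\ell(x)$ is concave on $[-2,2]$. Its derivative vanishes at $x=2u$, where $x+2/\varepsilon=u+1/u$.

For the circular law, $\ell(x)=(|x|^2-1)/2$ on the unit disc and $\ell(x)=\log|x|$ outside. The maximum of $\log|x+2/\varepsilon|+(1-|x|^2)/2$ over the disc is attained at $x=u$.

In both cases $2U^\star=2\log(1/u)+1-u^2=c(\varepsilon)$. \qed

\subsection{Proof of Corollary~\ref{cor:sparse}}\label{app:sparse}

We use the spectrum universality theorem of Brailovskaya and van Handel \cite{bvh}. Let $X=Z_0+\sum_iZ_i$ be an $N\times N$ self-adjoint matrix, where $Z_0$ is deterministic and the $Z_i$ are independent, centered and self-adjoint with $\norm{Z_i}\le R$. Let $X'$ be Gaussian with the same mean and covariance. Set
\[
\sigma^2=\norm{\EE(X-\EE X)^2},\qquad\sigma_*^2=\sup_{\norm v=\norm w=1}\EE|\langle v,(X-\EE X)w\rangle|^2 .
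\]
Then, with probability at least $1-Ne^{-t}$, the Hausdorff distance between the spectra of $X$ and $X'$ is at most
\begin{equation}\label{eq:bvh}
C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big),
\end{equation}
where $C$ is universal.

We apply it to $X=Z_0+\Gamma\otimes W$, where $\Gamma$ is a fixed Hermitian matrix and $W$ is the bounded-entry matrix of the corollary. Then $\sigma=O(1)$, $\sigma_*=O(d^{-1/2})$ and $R=o((\log d)^{-2})$. So~\eqref{eq:bvh} tends to zero for $t=2\log N$. The Gaussian version of $W$ differs from a GOE matrix by a diagonal matrix of norm $o(1)$, so we may compare directly with the GOE. In particular, $\norm W\to2$ in probability. Fix $r\in(2\varepsilon,1)$. Then $\varepsilon\norm W\le r$ with probability tending to one.

\paragraph{Lower bound}
The semicircle law holds for $W$, since its entries satisfy Lindeberg's condition. Choose a non-real $z$ with $2U_\mu(z)\ge c(\varepsilon)-\theta/2$. For small $\alpha$, Theorem~\ref{thm:lower} gives
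\[
\alpha\log\Emax(B_m)\ge2U_\mu(z)-O\big(\alpha\log(1/\alpha)\big)-o(1),\qquad m=\lfloor\alpha d\rfloor,
\]
with probability tending to one. This is the required lower bound if $\alpha_0$ is small.

\paragraph{Upper bound for the GOE}
Define $s$ by $2s=e^{-(c(\varepsilon)+\theta/2)/\alpha}$. Apply Theorem~\ref{thm:upper}(ii) with $\delta=1/4$ and $p=\lceil\theta'm\rceil$, together with~\eqref{eq:h} and orthogonal invariance. The prefactor is $O_{\theta'}(\alpha^{-3})$. Choosing first $\theta'$ and then $\alpha_0$ small, we get $\PP(\lambda_d(B_m)\ge2s)\ge2/3$ for large $d$.

With $\Pi=B_mB_m^\top$, the expansion of~\eqref{eq:lyap} in $\varepsilon$ reads
\begin{equation}\label{eq:series}
\Sigma(B_m)=\sum_{i,j\ge0}\binom{i+j}i\frac{(-\varepsilon)^{i+j}}{2^{i+j+1}}\,W^i\,\Pi\,W^j .
\end{equation}
On $\{\varepsilon\norm W\le r\}$, this series converges uniformly and is Lipschitz in $W$, with constants independent of $d$. Gaussian concentration, applied to a Lipschitz extension of $\lambda_d(B_m)$, shows that its fluctuations tend to zero. Hence $\PP(\lambda_d(B_m)\ge s)\to1$ for the GOE.

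\paragraph{Transfer to bounded entries}
Truncate~\eqref{eq:series} at a fixed total degree to get a self-adjoint polynomial $P(W,\Pi)$ that is within $s/8$ of $\Sigma(B_m)$ whenever $\varepsilon\norm W\le r$. The self-adjoint linearization of $P$ \cite{bms} is a matrix with a fixed number of blocks,
\[
L_\lambda=\begin{pmatrix}-\lambda\id&Y\\Y^*&T\end{pmatrix},\qquad P=-YT^{-1}Y^* .
\]
The blocks of $Y$ and $T$ are affine in $(W,\Pi)$, and those of $T^{-1}$ are polynomial. By the Schur complement formula, $L_\lambda$ is invertible exactly when $P-\lambda$ is. In that case $\norm{L_\lambda^{-1}}\le C(1+\norm{(P-\lambda)^{-1}})$ on $\{\varepsilon\norm W\le r\}$, with $C$ independent of $d$.

For the GOE, $P\succeq\frac{7s}8\id$ with probability tending to one. On this event, for all $\lambda\in[-s/8,s/2]$, the spectrum of $L_\lambda$ is at distance at least some fixed $\kappa>0$ from zero. By~\eqref{eq:bvh}, the same holds for the bounded-entry matrix, with distance $\kappa/2$, at all points of a finite $(\kappa/4)$-net of this interval. Since $L_\lambda$ is $1$-Lipschitz in $\lambda$, it is invertible on the whole interval.

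So $P$ has no eigenvalue in $[-s/8,s/2]$. Also $P\succeq-\frac s8\id$, because $\Sigma(B_m)\succeq0$. It follows that $P\succeq\frac s2\id$ and $\Sigma(B_m)\succeq\frac{3s}8\id$. Therefore, with probability tending to one,
\[
\Emax(B_m)\le\tfrac{16}3\,e^{(c(\varepsilon)+\theta/2)/\alpha}\le e^{(c(\varepsilon)+\theta)/\alpha},
\]
provided $\alpha_0$ is small enough. \qed

\end{document}
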